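# The Nuclear Norm of the Client Jacobian Governs Zeroth-Order Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascaded hybrid Vertical Federated Learning (VFL), the server answers the clients with loss differences, and each client backpropagates through its own model. Wang et al. (NeurIPS 2023) proved the rate $O(d_h/\sqrt T)$ for this architecture, where $d_h$ is the embedding size. We show that the relevant quantity is instead $\nu$, the sum of the bounds on the singular values of a client's Jacobian. We give an asynchronous protocol that exchanges $q$ numbers each way per round and converges at rate $O(\nu/(qT))$. When the Jacobians are uniformly continuous, reaching gradient norm $\varepsilon$ takes $O(\nu/(q\varepsilon^2))$ rounds, plus set-up rounds whose number is polynomial in the problem size and linear in $1/\varepsilon$. For summable spectra, the leading term depends on neither the embedding size nor the number of samples. We also prove a lower bound for all randomized methods that use exact loss values. It matches the leading term up to $\varepsilon^{-o(1)}$ for every polynomially decaying spectrum, once $d_h$ exceeds a threshold of size $\varepsilon^{-o(1)}$.

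## 1 Introduction

In VFL, several clients hold different features of the same $n$ samples. Each client maps its features to embeddings, and a server that holds the labels evaluates the loss [2]. Zeroth-order (ZO) VFL replaces the backward gradient by a few loss differences [3]. This shortens the messages, but the convergence bound then grows with the number $d$ of parameters.

VFL-CZOFO, due to Wang et al. [1], applies ZO estimation only at the clients' output layer. Its convergence theorem [1, Theorem 5.2] bounds the mean squared gradient norm by $O(d_h/\sqrt T)$, assuming bounded delays and decaying compression errors.

Two questions remain. First, a client knows its own Jacobian, so it knows which embedding directions affect its gradient. How much communication does this knowledge save? Second, what is the least number of loss values that any method needs?

We answer the first question by refreshing each singular direction of the Jacobian, on both links, at a frequency proportional to its singular value. For the second, we construct instances in which progress along the strong directions repeatedly requires decoding a hidden vector in the weak directions.

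Our contributions are as follows.

- We give an asynchronous cascaded protocol with rate $O(\nu/(qT))$ (Theorem 4.2). It needs no bound on the delays, the sampling variance or the server's gradient.
- We prove a lower bound that applies to each prescribed spectrum (Theorem 5.1). The two bounds nearly match (Corollary 5.2). In particular, the sum of the singular values cannot be replaced by the sum of their squares.

## 2 A Comparison with State-of-the-Art Frameworks

Table 1 lists the bounds on the mean squared gradient norm. The batch size is $b$, and $N=nd_h$. Smoothness constants and the dependence on the number of clients are suppressed. The last three rows exclude the set-up rounds, which Theorem 4.2 counts separately.

**Table 1: Convergence of VFL frameworks**

| Framework | Feedback | Numbers per round | Rate |
|---|---|---|---|
| ZOO-VFL [3] | ZO | $2d_hb+1$ | $d/\sqrt T$ |
| VFL-CZOFO [1] | ZO | $d_hb+q$ | $d_h/\sqrt T$ |
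| DPZV [4], without privacy noise | ZO | $2d_hb+1$ | $\sqrt{d/T}$ |
| EF-VFL [5], full batch, top-$q$ | gradient | $q$ forward | $nd_h/(qT)$ |
| This paper | ZO | $q+q$ | $\nu/(qT)$ |
| — worst spectrum | ZO | $q+q$ | $\sqrt n\,d_h/(qT)$ |
| — summable spectrum | ZO | $1+1$ | $1/T$ |

**Upper bounds.** Variance-reduced ZO methods [6] use $O(d\sqrt n/\varepsilon^2)$ loss values at leading order. Our worst case has this form, with $d_h$ in place of $d$, and spectral decay improves it.

Other work replaces $d$ by the trace norm of the Hessian of the whole objective [7, 8, 9]. For a linear client this quantity can be smaller than ours. For a nonlinear client it includes the client's own curvature, and it can be of order $d$ even when the Jacobian has rank one.

The closest spectral quantity is the sum of the square roots of the Hessian's singular values, used by Yue et al. [7]. Their nonconvex bound comes from acceleration and needs a Lipschitz Hessian, which we do not assume.

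**Lower bounds.** Xia and Yuan [10] and Peng et al. [9] prove joint lower bounds in dimension and accuracy for black-box nonconvex objectives. In our problem the inner map is known and its spectrum is prescribed.

**Borrowed ideas.** Our protocol uses the coordinate tracking of SEGA [13], a surrogate embedding table as in [2, 5], and lazy updates as in SAG [15]. Curvature-aware importance sampling for compression appears in [14]. Our lower bound uses gated chains in the manner of Carmon et al. [11], and a random code of the kind used for the wiretap channel [16]. Recursively hidden paths appear in fixed-dimension lower bounds for gradient oracles [12]. All the statements we need are proved here.

## 3 Method

**Problem Definition.** There are $M$ clients and one server. Client $m$ has parameter $w_m$ and produces the embedding $h_{m,i}(w_m)\in\mathbb R^{d_h}$ for sample $i$. The server has parameter $w_0$ and losses $\mathcal L_i$, which absorb the labels. With $w=(w_0,\dots,w_M)$, the objective is

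$$f(w)=\frac1n\sum_{i=1}^n\mathcal L_i\big(w_0,h_{1,i}(w_1),\dots,h_{M,i}(w_M)\big).$$

Stack the embeddings as $z_m=n^{-1/2}(h_{m,1},\dots,h_{m,n})\in\mathbb R^N$. Let $F(w_0,z)$ be the average loss as a function of $z=(z_1,\dots,z_M)$. Let $J_m(w_m)$ be the Jacobian of $z_m$, and put $g_m(w)=\nabla_{z_m}F(w_0,z(w))$. Then $\nabla_mf=J_m^\top g_m$. Matrix norms are operator norms.

Fix $s_1\ge\dots\ge s_N>0$, with $s_1\geq1$, such that the $j$-th singular value of every $J_m(w_m)$ is at most $s_j$. Write

$$G=s_1,\qquad \nu=\sum_{j=1}^Ns_j,\qquad \Sigma=\operatorname{diag}(s_1,\dots,s_N).$$

**Spectral Probing of the Connection Layer.** Client $m$ and the server share an orthogonal matrix $U_m$ with columns $u_{m,j}$. The server keeps an estimate $\hat z_m$ of $z_m$. The client keeps an estimate $\hat g_m$ of $g_m$, built from the loss differences

$$\partial^\mu_{m,j}=\frac{F(w_0,\hat z_1,\dots,\hat z_m+\mu u_{m,j},\dots,\hat z_M)-F(w_0,\hat z)}{\mu}.$$

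Fix an integer $1\le q\le\nu/G$. Each round uses a fresh shared random set $S_t\subseteq[N]$ of size $q$, with $\Pr(j\in S_t)=qs_j/\nu$. To draw it, lay intervals of these lengths end to end and select those met by a uniformly shifted integer grid.

**Compressing the Messages.** Fix a precision $\delta>0$ and set $\mu=\delta/H$, where $H$ is the smoothness constant of $F$. Embedding coordinates are rounded to within $\delta/H$, and loss differences to within $\delta/2$. Each reply is therefore within $\delta$ of $\langle u_{m,j},\nabla_{z_m}F(w_0,\hat z)\rangle$.

**Algorithm.** Let $\bar w_m$ be client $m$'s parameter at its latest contact with the server. The state at the start of working round $t$ determines the update

$$v_0^t=\nabla_{w_0}F(w_0^t,\hat z),\qquad v_m^t=J_m(\bar w_m)^\top\hat g_m,\qquad w^{t+1}=w^t-\eta v^t.\tag{1}$$

A client's direction is constant between its contacts. An inactive client therefore does nothing, and applies all its missed steps at its next contact.

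> **Algorithm 1**
>
> *Set-up at a point $w$, first run at $w^0$. The counter $t$ is paused.*
>
> 1. Each client sets $w_m^\circ=\bar w_m=w_m$. It sends an orthogonal $U_m$ with $\|\Sigma^{-1}U_m^\top J_m(w_m)\|\le3/2$, and the coordinates of $z_m(w_m)$ in this basis. These define $\hat z_m$.
> 2. After all uploads, the server returns every $\partial^\mu_{m,j}$. These are the coordinates of $\hat g_m$.
>
> *Working round $t=0,\dots,T-1$, with active client $m$.*
>
> 3. The client sends $\langle u_{m,j},z_m(w_m^t)\rangle$ for $j\in S_t$.
> 4. The server returns $\partial^\mu_{m,j}$ for $j\in S_t$, computed from its state at the start of the round.
> 5. These coordinates of $\hat z_m$ and $\hat g_m$ are overwritten, and $\bar w_m\leftarrow w_m^t$.
> 6. The parameters advance by (1). If $\|w_{m'}^{t+1}-w_{m'}^\circ\|>\rho$ for some client $m'$, a set-up is run at $w^{t+1}$.

Each contact also carries two counters. The server reports $t$, and the client acknowledges with the round at which its new direction would trigger step 6. Set-ups are spread over ordinary rounds, at $q$ numbers per round.

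Step 1 needs only finite precision. The left singular basis of $J_m$ satisfies the condition with constant $1$. Round its entries to within $s_N/(4GN)$, and let both parties take the polar factor. The result is within $s_N/(2G)$ of the singular basis, so it satisfies the condition with constant $3/2$.

## 4 Convergence Analysis

**Assumption 4.1.**

1. $\nabla f$ is $L$-Lipschitz, and $f(w^0)-\inf f\le\Delta$.
2. $\nabla F$ is $H$-Lipschitz. This holds if each $\nabla\mathcal L_i$ is $H$-Lipschitz jointly in its arguments.
3. Each $z_m$ is continuously differentiable and obeys the bounds $s_j$. For some $\rho\in(0,\infty]$, we have $\|J_m(w_m)-J_m(w_m')\|\le s_N/2$ whenever $\|w_m-w_m'\|\le\rho$.
4. In each round, the active client is $m$ with probability $p_m\ge1/p_*$, independently of the past and of $S_t$.

**Theorem 4.2.** *Under Assumption 4.1, let*

$$\bar L=p_*\Big(L+\frac{HG\nu}{q}\Big),\qquad \eta=\frac1{50\bar L},\qquad \mathcal E=\frac{p_*\nu G^2MN}{qs_N}\,\delta^2 .$$

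*Then Algorithm 1 satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w^t)\|^2\le\frac{100\bar L\Delta}{T}+357\,\mathcal E .$$

*For $\varepsilon^2\le2L\Delta$, choose $T=\lceil200\bar L\Delta/\varepsilon^2\rceil$, and choose $\delta$ so that $\mathcal E\le\varepsilon^2/714$. Then the right side is at most $\varepsilon^2$, and the expected number of set-ups is at most $1+8\Delta/(\rho\varepsilon)$. Each set-up uses $MN+1$ loss values. The expected number of rounds, including set-ups, is*

$$O\left(p_*\Big(L+\frac{HG\nu}{q}\Big)\frac{\Delta}{\varepsilon^2}+\frac{p_*N^2\log(eM)}{q}\Big(1+\frac{\Delta}{\rho\varepsilon}\Big)\right).$$

The proof is in Appendix A. The required $\delta$ is inverse polynomial in the parameters, so numbers of polynomially bounded magnitude need only logarithmically many bits.

*Remark 4.3 (Worst case).* Suppose each per-sample Jacobian has norm at most $G$, as in [1]. Then $\|J_m\|\le G$ and $\|J_m\|_F^2\le d_hG^2$. We may therefore take

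$$s_j=G\min\{1,\sqrt{d_h/j}\},\qquad\text{so that}\qquad\nu\le2G\sqrt n\,d_h.\tag{2}$$

*Remark 4.4 (Decaying spectra).* The matrix $J_mJ_m^\top$ is the client's normalized tangent kernel. Suppose its eigenvalues are at most $G^2j^{-a}$ for a fixed $a$. Then $\nu=O(GN^{1-a/2})$ for $a<2$, and $\nu=O(G)$ for $a>2$. In the second case, one scalar each way per round achieves the leading-order rate of full-batch gradient descent, up to the factor $p_*$.

*Remark 4.5 (Continuity).* Uniform continuity of the Jacobians guarantees that $\rho$ exists. If they are $L_J$-Lipschitz, we can take $\rho=s_N/(2L_J)$. Raising all $s_j$ to at least $\nu/N$ at most doubles $\nu$. Without uniform continuity, if $\|J_m\|\le G'$ with $G'\ge1$, we can take $s_j\equiv4G'$ and $\rho=\infty$. This still gives the rate $O(N/(qT))$.

## 5 Lower Bound Analysis

Consider one client and a server without parameters. A *loss-value method* knows the client's model and has unlimited computation and randomness. It learns about the server by requesting exact values $F(z)$ at adaptively chosen points $z\in\mathbb R^N$.

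Algorithm 1 is such a method. If $L\le HG^2$ and $\rho=\infty$, then Theorem 4.2 with $q=1$ and Markov's inequality show that

$$O\big(N+HG\nu\Delta/\varepsilon^2\big)\tag{3}$$

loss values suffice to find a point with $\|\nabla f\|\le\varepsilon$ with probability $1/2$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Fix $n,d_h,H,\Delta,\varepsilon$ and $s_1,\dots,s_N$, and suppose $X=HG^2\Delta/\varepsilon^2\ge2$. Let the integers $\ell\ge1$, $K$ and $j$ satisfy*

$$C\ell X^{1/\ell}\ln(NX)\le K\le d_h/2,\qquad 2K\le j\le N .$$

*Suppose a loss-value method finds a point with $\|\nabla f\|\le\varepsilon$, with probability at least $1/2$, on every instance satisfying Assumption 4.1 with $L=HG^2$ and $\rho=\infty$. Then its worst-case number of queries is at least*

$$j\left(C^{-\ell}\,\frac{Hs_Ks_j\Delta}{\varepsilon^2}-1\right).$$

The proof is in Appendix B.

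**Corollary 5.2.** *Let $X\to\infty$ with $N\le X^{O(1)}$. There is $K=\exp(O(\sqrt{\ln X}))$ such that, if $d_h\ge2K$ and $s_{2K}\ge GX^{-o(1)}$, every such method needs at least*

$$X^{-o(1)}\,HG\nu\Delta/\varepsilon^2-N$$

*queries. The condition on $s_{2K}$ holds for $s_j=Gj^{-a}$ with any fixed $a\geq0$.*

*Proof.* Take $\ell=\lceil\sqrt{\ln X}\rceil$ and the smallest admissible $K$. Put $W=\max_{j\ge2K}js_j$. Then

$$\nu\le2KG+W\ln N\le W(G/s_{2K}+\ln N)\le WX^{o(1)}.$$

Apply Theorem 5.1 at the maximizing $j$, and use $s_K\ge s_{2K}$. ∎

*Remark 5.3.* Take the spectrum (2), a fixed $\ell$, $d_h\ge2K$ and $j=N$. The lower bound becomes $\Omega(\sqrt n\,d_hX)-N$, which matches the leading term of (3) up to a constant. For this spectrum, $\sum_js_j^2\le d_hG^2(1+\ln n)$. Hence $G\nu$ cannot be replaced by $\sum_js_j^2$ in (3).

## 6 Limitation

Each round computes on the full data set, so we save messages and loss queries rather than computation. The set-up cost is polynomial in $N$, so the leading term dominates the total number of rounds only at high accuracy.

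Relative to [1], we state the server's smoothness jointly rather than blockwise, and the spectral gain uses continuity of the Jacobians. The lower bound covers loss-value feedback, not arbitrary messages.

We make no differential privacy claim. ZO randomness alone does not provide such privacy in general [17], and the bases $U_m$ reveal information about the clients' models.

## 7 Conclusion

Probing the connection layer according to the Jacobian's spectrum improves the rate of cascaded hybrid VFL from $O(d_h/\sqrt T)$ to $O(\nu/(qT))$. Under the conditions of Corollary 5.2, no loss-value method improves the leading term by more than a subpolynomial factor.

# Appendix

## A Convergence Analysis

Let $\mathcal F_t$ be the history at the start of working round $t$. By (1), it determines $w^{t+1}$ and whether a set-up follows the round. Call the round *ordinary* if no set-up follows.

Step 1 and Assumption 4.1(3) give

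$$\|\Sigma^{-1}U_m^\top J_m(w_m)\|\le2\qquad\text{whenever }\|w_m-w_m^\circ\|\le\rho.\tag{4}$$

This ball always contains $\bar w_m$. In an ordinary round it also contains the segment from $w_m^t$ to $w_m^{t+1}$.

### A.1 Tracking Lemma

**Lemma A.1.** *Consider finitely many adapted vectors $e_k^t$, with weights $c_k\ge0$ and probabilities $\pi_k\in(0,1]$. Suppose the following.*

- *In an ordinary round, $e_k^{t+1}=r_k^t-d_k^t$ with conditional probability $\pi_k$, and $e_k^{t+1}=e_k^t-d_k^t$ otherwise. The vector $d_k^t$ and a bound $\bar r_k^t\ge\|r_k^t\|$ are $\mathcal F_t$-measurable.*
- *The adapted variables $Y_t\ge0$ satisfy $\sum_kc_k\big(3(\bar r_k^t)^2+6\|d_k^t\|^2/\pi_k^2\big)\le Y_t$ in ordinary rounds.*
- *The potential $\Psi^t=\sum_k2c_k\|e_k^t\|^2/\pi_k$ is at most $\Psi_*$ after each set-up.*

*Then*

$$\sum_{t<T}\mathbb E\sum_kc_k\|e_k^t\|^2\le\sum_{t<T}\mathbb EY_t+T\Psi_* .$$

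*Proof.* In an ordinary round, Young's inequality with parameter $\pi_k/2$ gives

$$\mathbb E\big[\|e_k^{t+1}\|^2\mid\mathcal F_t\big]\le\Big(1-\frac{\pi_k}2\Big)\|e_k^t\|^2+\frac{3\pi_k}2(\bar r_k^t)^2+\frac3{\pi_k}\|d_k^t\|^2 .$$

Multiplying by $2c_k/\pi_k$ and summing over $k$ yields

$$\mathbb E[\Psi^{t+1}\mid\mathcal F_t]\le\Psi^t-\sum_kc_k\|e_k^t\|^2+Y_t+\Psi_* .$$

This also holds when a set-up follows, because $\Psi^t\ge\sum_kc_k\|e_k^t\|^2$. Sum over $t\le T-2$. Then use $\Psi^0\le\Psi_*$ and $\Psi^{T-1}\ge\sum_kc_k\|e_k^{T-1}\|^2$. ∎

### A.2 Bound the Three Tracking Errors

Put $\Lambda=p_*\nu/q\ge p_*G$ and $\mathsf V=\sum_{t<T}\mathbb E\|v^t\|^2$. Coordinate $(m,j)$ is refreshed with probability $\pi_{m,j}=p_mqs_j/\nu\ge s_j/\Lambda$.

**Parameters.** Apply Lemma A.1 to $e_m=\bar w_m-w_m$, with $c_m=1$, $\pi_m=p_m$, $r_m=0$ and $\Psi_*=0$. This gives

$$\mathsf P:=\sum_{t<T}\mathbb E\sum_{m\ge1}\|\bar w_m^t-w_m^t\|^2\le6p_*^2\eta^2\mathsf V.\tag{5}$$

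**Embeddings.** Take $e_{m,j}=\langle u_{m,j},\hat z_m-z_m(w_m)\rangle$, with $c_{m,j}=1$ and $\bar r_{m,j}=\delta/H$. By (4), in an ordinary round,

$$\sum_j\frac{d_{m,j}^2}{\pi_{m,j}^2}\le\Lambda^2\big\|\Sigma^{-1}U_m^\top\big(z_m(w_m^{t+1})-z_m(w_m^t)\big)\big\|^2\le4\Lambda^2\eta^2\|v_m^t\|^2 .$$

We may take $\Psi_*=2(\Lambda/s_N)MN\delta^2/H^2$. Since $\mathcal E=(\Lambda/s_N)G^2MN\delta^2$ and $\Lambda/s_N\ge1$, the sum $\mathsf Z=\sum_{t<T}\mathbb E\|\hat z^t-z(w^t)\|^2$ satisfies

$$G^2H^2\mathsf Z\le24(GH\Lambda\eta)^2\mathsf V+5T\mathcal E.\tag{6}$$

**Server gradients.** Take $e_{m,j}=\langle u_{m,j},\hat g_m-g_m(w)\rangle$, with $c_{m,j}=s_j^2$. The map $g=(g_1,\dots,g_M)$ is $HG$-Lipschitz, so

$$\sum_{m,j}\frac{s_j^2d_{m,j}^2}{\pi_{m,j}^2}\le\Lambda^2\|g(w^{t+1})-g(w^t)\|^2\le(GH\Lambda\eta)^2\|v^t\|^2 .$$

Let $\bar r_{m,j}=|\langle u_{m,j},\nabla_{z_m}F(w_0,\hat z)-g_m(w)\rangle|+\delta$. Then

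$$\sum_{m,j}s_j^2\bar r_{m,j}^2\le2G^2H^2\|\hat z-z(w)\|^2+2G^2MN\delta^2 .$$

After a set-up, $|e_{m,j}|\le\bar r_{m,j}$ and $\|\hat z-z(w)\|^2\le MN\delta^2/H^2$. So we may take $\Psi_*=8\mathcal E$. Lemma A.1 and (6) now give

$$\begin{aligned}\mathsf G&:=\sum_{t<T}\mathbb E\sum_m\|\Sigma U_m^\top(\hat g_m^t-g_m(w^t))\|^2\\&\le6(GH\Lambda\eta)^2\mathsf V+6G^2H^2\mathsf Z+14T\mathcal E\le150(GH\Lambda\eta)^2\mathsf V+44T\mathcal E.\end{aligned}\tag{7}$$

### A.3 Bound the Gradient

Let $\bar w=(w_0,\bar w_1,\dots,\bar w_M)$. For $m\ge1$,

$$v_m-\nabla_mf(w)=J_m(\bar w_m)^\top(\hat g_m-g_m(w))+J_m(\bar w_m)^\top(g_m(w)-g_m(\bar w))+\big(\nabla_mf(\bar w)-\nabla_mf(w)\big).$$

By (4), the first term has norm at most $2\|\Sigma U_m^\top(\hat g_m-g_m(w))\|$. The other two terms, stacked over $m$, have norm at most $(HG^2+L)\|\bar w-w\|$. For the server, $\|v_0-\nabla_0f(w)\|\le H\|\hat z-z(w)\|$.

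Both $GH\Lambda$ and $p_*(L+HG^2)$ are at most $\bar L$, and $G\geq1$. Hence (5)–(7) give

$$\sum_{t<T}\mathbb E\|v^t-\nabla f(w^t)\|^2\le8\mathsf G+2(L+HG^2)^2\mathsf P+H^2\mathsf Z\le1236\bar L^2\eta^2\mathsf V+357T\mathcal E .$$

By the choice of $\eta$, the coefficient of $\mathsf V$ is at most $1/2$. Smoothness of $f$ gives

$$f(w^{t+1})\le f(w^t)-\frac\eta2\|\nabla f(w^t)\|^2-\frac\eta2(1-L\eta)\|v^t\|^2+\frac\eta2\|v^t-\nabla f(w^t)\|^2 .$$

Summing and using $L\eta\le1/50$, we obtain

$$\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2+\frac{\mathsf V}3\le100\bar L\Delta+357T\mathcal E.\tag{8}$$

This proves the first claim of Theorem 4.2.

### A.4 Count the Set-ups

For the stated $T$ and $\delta$, (8) gives $\mathsf V\le3T\varepsilon^2$. The condition $\varepsilon^2\le2L\Delta$ gives $\eta T\le4.04\Delta/\varepsilon^2$. The expected path length is therefore at most $\eta\sqrt{T\mathsf V}\le8\Delta/\varepsilon$. The path between consecutive set-ups is longer than $\rho$, which gives the bound on their number.

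While $k$ clients remain unheard, one of them is activated with probability at least $k/p_*$. Hearing every client once thus takes at most $p_*(1+\ln M)$ rounds in expectation, whatever the past. A set-up needs at most $\lceil(N^2+N)/q\rceil+\lceil N/q\rceil\le5N^2/q$ such sweeps. This completes the proof of Theorem 4.2. ∎

## B Lower Bound Analysis

We build a normalized instance and rescale it in Section B.6. Throughout, $C$ denotes absolute constants.

Let $B\ge2$ be an even integer with $B^\ell\le X$, to be chosen later. Let $r=\lceil C'\ln(NX)\rceil$ for a large absolute constant $C'$. Taking the constant in Theorem 5.1 large enough ensures $(\ell B+1)r<K$. Put

$$D'=\min\{\lfloor j/2\rfloor,\lfloor d_h/2\rfloor\},\qquad n'=\min\{n,\lfloor j/(2D')\rfloor\},\qquad D=n'D',\qquad\kappa=s_K/s_j\ge1 .$$

Then $D'\ge K$ and $j/4\le D\le j/2$.

### B.1 A Code Whose Keys Resist Linear Measurements

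Fix a smooth nondecreasing function $\mathrm{st}:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. In any dimension, define

$$\chi(v)=\mathrm{st}\Big(\frac{4-64\|v\|^2}{3}\Big),\qquad\varphi(v)=e^{-\|v\|^2},\qquad\zeta(v)=\chi(v/2)\varphi(v).$$

These functions take values in $[0,1]$ and are nonincreasing in $\|v\|$. Their first two derivatives have dimension-free bounds. We have $\chi=1$ for $\|v\|\le1/8$ and $\chi=0$ for $\|v\|\ge1/4$. We have $\zeta=\varphi$ for $\|v\|\le1/4$ and $\zeta=0$ for $\|v\|\ge1/2$.

**Lemma B.1.** *Let $D\ge r$ be larger than an absolute constant. Put $\tau=1/(64\sqrt D)$ and $Q_0=\lfloor c_2D\rfloor$, for a small absolute constant $c_2$. There are a code $\mathcal C\subset\{\pm D^{-1/2}\}^D$ with pairwise distances at least $1$, and keys $x^*(c)$ in the unit ball of $\mathbb R^r$, with the following property.*

*Draw $c$ uniformly from $\mathcal C$, and then $y^*\sim\mathcal N(c,\tau^2I)$. Any procedure that makes $Q_0$ adaptive exact linear measurements of $y^*$ and outputs $x$ satisfies*

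$$\Pr\big(\|x-x^*(c)\|<1/4\big)\le2^{-r}+2e^{-D/200}.$$

*Proof.* Draw $\lfloor e^{D/20}\rfloor$ codewords and keys independently and uniformly. By Hoeffding's inequality, two given codewords are closer than $1$ with probability at most $e^{-D/8}$. So the distance condition holds with probability tending to one.

Consider $Q_0\times D$ matrices $W$ with orthonormal rows, and vectors $a\in\mathbb R^{Q_0}$ and $x\in\mathbb R^r$ of norm at most $2$. The function

$$e^{-\|a-Wc\|^2/(2\tau^2)}\,\chi\big((x-x^*)/2\big)\in[0,1]$$

is $O(\sqrt D)$-Lipschitz in $(W,a,x)$. The mean of its second factor over a uniform key is at most $2^{-r}$. Apply Hoeffding's inequality on a net of $e^{O(D^3)}$ triples, with failure probability $\exp(-\Omega(e^{3D/100}))$ at each triple. With probability tending to one, all triples satisfy

$$\frac1{|\mathcal C|}\sum_{c\in\mathcal C}e^{-\|a-Wc\|^2/(2\tau^2)}\chi\Big(\frac{x-x^*(c)}2\Big)\le2^{-r}\,\mathbb E_{c'}e^{-\|a-Wc'\|^2/(2\tau^2)}+e^{-D/100},\tag{9}$$

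where $c'$ is uniform on $\{\pm D^{-1/2}\}^D$. For $\|x\|>2$, the left side is zero. Fix a code with both properties.

We may assume that the procedure is deterministic and, by Gram–Schmidt, that its measurement directions are orthonormal. Its answers $a$ determine the directions $W(a)$ and the output $x(a)$. For any fixed mean $c$, the answers have density

$$(2\pi\tau^2)^{-Q_0/2}e^{-\|a-W(a)c\|^2/(2\tau^2)}.$$

Evaluate (9) at $(W(a),a,x(a))$, multiply by $(2\pi\tau^2)^{-Q_0/2}$, and integrate over $\|a\|\le2$. The left side bounds the probability that the procedure succeeds and $\|a\|\le2$. The first term on the right contributes at most $2^{-r}$.

The ball has volume at most $(8\pi e/Q_0)^{Q_0/2}$. So for small $c_2$, the second term contributes at most

$$e^{-D/100}\big(4e/(Q_0\tau^2)\big)^{Q_0/2}\le e^{-D/200}.$$

Finally, $\Pr(\|a\|>2)\le\Pr(\|y^*\|>2)\le e^{-D/2}$. ∎

### B.2 Define the Hard Instance

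**Variables.** The client's parameter is $w=(\xi,y)$, with initial value $0$. The *fast* part $\xi=(V,x)$ consists of registers $V_{k,b}\in\mathbb R^r$, for levels $k\in[\ell]$ and $b\in[B]$, together with $x\in\mathbb R^r$. The *slow* part $y\in\mathbb R^D$ has $n'$ blocks of size $D'$.

Assign the samples to the blocks as evenly as possible. Let $P_iy$ be the block of sample $i$, divided by the square root of the fraction of samples assigned to that block. Each fraction is at least $1/(2n')$, and $\frac1n\sum_iP_i^\top P_i=I$.

**Secrets.** Consider the ordered tree of words $a$ over $[B]$ of length $|a|\le\ell$. The children of $a$ are $a1,\dots,aB$. A leaf is *essential* if all its letters are at most $B/2$. There are $T_0=(B/2)^\ell$ essential leaves.

The *rank* $\iota(a)\in[T_0]$ is the number of essential leaves that lie in the subtree of $a$ or to its left. Draw the following independently.

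- For each non-root node $a$, a password $V_a^*$ uniform in the unit ball of $\mathbb R^r$. It has rank $\iota(a)$.
- For each $t\in[T_0]$, a pair $(c_t,y_t^*)$ as in Lemma B.1, with key $x_t^*=x^*(c_t)$. These have rank $t$.

Call the draw *good* if $\|y_t^*-c_t\|\le1/32$ and $\|P_iy_t^*\|\le2$ for all $t$ and $i$. This holds if every block of every $y_t^*-c_t$ has norm at most $2\tau\sqrt{D'}$. By Gaussian concentration, the draw is good with probability at least $1-T_0n'e^{-D'/2}\ge9/10$.

**Weights and gates.** Let $A\geq1$ be a large absolute constant, and put $E_k=(AB)^{\ell-k}$. For a node $a$ of length $k\geq 1$ with last letter $b$, let

$$o_a=V_{k,b}/\sqrt{E_k}-V_a^* .$$

Write $\chi_a,\varphi_a,\zeta_a$ for the values of $\chi,\varphi,\zeta$ at $o_a$. We use the conventions $\chi_{a0}=1$ and $\chi_{a(B+1)}=0$. For an internal node $a$, define

$$\theta_{ab}=\chi_{a(b-1)}(1-\chi_{ab}),\qquad\alpha_{ab}=\frac{2\theta_{ab}^2}{1+\big(\sum_{b'}\theta_{ab'}^2\big)^2}.$$

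Then $\sum_b\alpha_{ab}\le1$. Let $\omega_a$ be the product of the weights $\alpha$ on the path to $a$, with $\omega_\emptyset=1$. Define the gates

$$\gamma_a=\mathrm{st}\Big(\frac2B\sum_b\chi_{ab}-1\Big)\ \text{ for internal }a,\qquad\gamma_a=\chi(x-x^*_{\iota(a)})\ \text{ for leaves }a .$$

**The server's function.** Fix a smooth function $\beta$ on $[0,\infty)$ with $0\le\beta'\le1$, which is the identity on $[0,4]$ and constant on $[5,\infty)$. On $\mathbb R^{D'}$, let $\operatorname{sat}(Y)=\kappa\beta(\|Y\|/\kappa)Y/\|Y\|$. This map is $1$-Lipschitz and is the identity for $\|Y\|\le4$. Its norm is at most $C\kappa$, and its second derivative has norm at most $C/\kappa$.

For sample $i$ and a leaf $a$, put

$$S_a^i(\xi,Y)=\langle P_iy^*_{\iota(a)},\operatorname{sat}(Y)\rangle .$$

For a node $a$ of length $k-1<\ell$, put

$$S_a^i=\sum_b\alpha_{ab}\big(S_{ab}^i+E_k\gamma_{ab}\varphi_{ab}\big)+AE_k\sum_b\big(\zeta_{ab}+\chi_{a(b+1)}\varphi_{ab}\big).\tag{10}$$

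Informally, the weights select the first unfinished child. Finishing its subtree opens its gate, which exposes its password. The deeper registers are then reused for the next child.

**The client's function.** Let $\Omega_R$ be the $1$-smooth convex radial function with $\Omega_R(0)=0$ and

$$\nabla\Omega_R(v)=\min\{4,(\|v\|-R)_+\}\,v/\|v\|.$$

Fix an absolute constant $\lambda\in(0,1]$ with $\lambda\sup\|\nabla\chi\|\le1/100$, and put

$$\psi(w)=\Omega_0(y)+\Omega_1(x)+\sum_{k,b}\Omega_{\sqrt{E_k}}(V_{k,b})-\lambda\sum_{c\in\mathcal C}\chi(y-c)\,\varphi(x-x^*(c)).$$

The terms of the last sum have disjoint supports. So $\psi$ is $C$-smooth and has a bounded gradient. Choose $G_0$ with $\sup\|\nabla\psi\|/G_0\le s_N/4$.

**The instance.** Define

$$h_i(w)=\Big(\frac{s_K}2\xi,\ \frac{s_j}2P_iy,\ \frac{\psi(w)}{G_0}\Big),\qquad\mathcal L_i\Big(\frac{s_K}2\xi,\ \frac{s_j}2Y,\ u\Big)=G_0u-S_\emptyset^i(\xi,Y).$$

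The embedding has at most $K+D'\le d_h$ coordinates. We pad it with zeros, which the loss ignores. The client's model does not depend on the secrets.

The linear part of the stacked Jacobian has fewer than $K$ singular values equal to $s_K/2$, and $D\le j-K$ equal to $s_j/2$. The coordinate $\psi/G_0$ perturbs the Jacobian by at most $s_N/4$. So Assumption 4.1(3) holds with $\rho=\infty$.

Write $S_a=\frac1n\sum_iS_a^i(\xi,P_iy)$. These averages also satisfy (10), and $f=\psi-S_\emptyset$.

### B.3 Bound the Smoothness and the Gap

**Lemma B.2.** *There is an absolute constant $C_1\geq1$ such that, for every good draw, each $\mathcal L_i$ is $C_1^\ell/(s_Ks_j)$-smooth, $f$ is $C_1^\ell\kappa$-smooth, and $f(0)-\inf f\le C_1^\ell B^\ell$.*

*Proof.* Let primes denote derivatives along a direction $(\dot\xi,\dot Y)$.

*Weights.* The map $\theta\mapsto(2\theta_b^2/(1+\|\theta\|^4))_b$, from the Euclidean norm to the $1$-norm, has first and second derivatives bounded independently of $B$. Indeed, the vector $(\theta_b^2)_b$ and its first two derivatives have norms at most $\|\theta\|^2$, $2\|\theta\|$ and $2$. The scalar factor and its first two derivatives are $O((1+\|\theta\|)^{-4})$.

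Each $\theta_{ab}$ involves at most two adjacent registers. So for $|a|=k-1$,

$$\sum_b|\alpha_{ab}'|\le\frac{C\|\dot\xi\|}{\sqrt{E_k}},\qquad\sum_b|\alpha_{ab}''|\le\frac{C\|\dot\xi\|^2}{E_k},\tag{11}$$

with $C$ independent of $A$. By the product rule, the sums over leaves satisfy

$$\sum_a\omega_a\le1,\qquad\sum_a|\omega_a'|\le C\ell\|\dot\xi\|,\qquad\sum_a|\omega_a''|\le C\ell^2\|\dot\xi\|^2 .$$

*Fast part.* Let $S_a^\circ(\xi)$ be defined by (10) with zero leaf values. Since $9E_k+2ABE_k\le8E_{k-1}$, induction gives $0\le S_a^\circ\le8E_{|a|}$.

Let $a$ be internal, of length $k$. Its gate has gradient norm at most $C/\sqrt{BE_{k+1}}$ and Hessian norm at most $C/(BE_{k+1})$. Since $A$ is absolute, these are $O(E_k^{-1/2})$ and $O(E_k^{-1})$. The same orders hold for leaf gates and for $\varphi_a$. The second sum in (10), including its prefactor, has gradient norm $O(\sqrt{BE_k})$ and Hessian norm $O(1)$.

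Suppose the nodes of length $k$ satisfy $\|\nabla S_a^\circ\|\le\mathsf g_k\sqrt{E_k}$ and $\|\nabla^2S_a^\circ\|\le\mathsf h_k$. By (10) and (11), we may take

$$\mathsf g_{k-1}=\mathsf g_k+C,\qquad \mathsf h_{k-1}=\mathsf h_k+C(1+\mathsf g_k).$$

Starting from $\mathsf g_\ell=\mathsf h_\ell=0$, we get $\|\nabla^2S_\emptyset^\circ\|\le C\ell^2$.

*Slow part.* We have $S_\emptyset^i=S_\emptyset^\circ+\sum_{\text{leaves}}\omega_aS_a^i$. A leaf term and its first two derivatives are bounded by $C\kappa$, $2\|\dot Y\|$ and $C\|\dot Y\|^2/\kappa$. Using the inequality of arithmetic and geometric means on the cross term, we obtain

$$|(S_\emptyset^i)''|\le C\ell^2\big(\kappa\|\dot\xi\|^2+\|\dot Y\|^2/\kappa\big)=\frac{C\ell^2}{s_Ks_j}\big(\|s_K\dot\xi\|^2+\|s_j\dot Y\|^2\big).$$

This gives the smoothness of $\mathcal L_i$. Averaging it with $\dot Y=P_i\dot y$ gives the smoothness of $f$.

*Gap.* Leaves satisfy $|S_a|\le2\|y\|$. Hence $f(0)\le0$, and

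$$f\ge\Omega_0(y)-2\|y\|-1-8E_0\ge-11(AB)^\ell .\qquad∎$$

### B.4 Locate the Stationary Points

**Lemma B.3.** *For a sufficiently large absolute constant $A$, there is an absolute constant $c_1\in(0,1)$ with the following property. For every good draw, $\|\nabla f(w)\|\le c_1$ implies $\chi_a=1$ for every child $a$ of the root.*

*Proof.* We start with an elementary estimate. Let $R\ge1$ and $\|v^*\|\le1$, and suppose $o=v/R-v^*$ has norm at least $1/8$. Differentiate in $v$ along $e=-o/\|o\|$. Then

$$-\partial_e\Omega_R(v)\ge0,\qquad R^2\partial_e\varphi(o)-\partial_e\Omega_R(v)\ge c_0:=6\exp(-9).\tag{12}$$

To see this, note that

$$-\partial_e\Omega_R(v)\ge\min\{4,(\|v\|-R)_+\}\,\frac{(\|v\|-R)_+}{\|v\|+R},$$

which is at least $1/3$ when $\|v\|\ge2R$. Also $R^2\partial_e\varphi=2R\|o\|\exp(-\|o\|^2)\ge0$. When $\|v\|<2R$ we have $\|o\|\le3$, so this last quantity is at least $c_0$.

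Set $c_1=\lambda c_0/2$, and suppose $\|\nabla f(w)\|\le c_1$.

*Step 1: the slow variable is bounded.* We have $\|\nabla_yS_\emptyset\|\le2$. If $\|y\|>4$, then $\|\nabla_yf\|\ge4-2-1/100$, which is impossible. So $\|y\|\le4$, and induction on (10) gives $|S_a|\le8E_{|a|}$ for all $a$.

*Step 2: the structure at a live node.* Call $a$ *live* if $\omega_a=1$. Then every weight on the path to $a$ is $1$, and all sibling weights vanish. With the registers of levels at most $|a|$ held fixed,

$$S_\emptyset=S_a+E_{|a|}\gamma_a\varphi_a+\text{constant}.\tag{13}$$

The middle term is absent at the root.

Let $a$ be live and internal, with $|a|=k-1$, and suppose $\chi_{ab}<1$. Then $\|o_{ab}\|>1/8$. Move $V_{k,b}$ at unit speed along $-o_{ab}$.

In (10) and (13), only $\chi_{ab},\varphi_{ab},\zeta_{ab},\gamma_a$ and the weights $\alpha_{a1},\dots,\alpha_{aB}$ can change. The first four are nondecreasing and have nonnegative coefficients. By (12), $\psi$ is nonincreasing. By (11), the weights contribute at least $-9C\sqrt{E_k}$ to the derivative of $S_\emptyset$.

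If $0<\chi_{ab}<1$, then $1/8<\|o_{ab}\|<1/4$, and $AE_k\zeta_{ab}$ has derivative at least $A\sqrt{E_k}/5$. For large $A$, the function $f$ would then decrease at rate at least $1$. Hence every $\chi_{ab}$ is $0$ or $1$.

If $\chi_{ab}=0$, then $\nabla\chi_{ab}=0$, so the weights contribute nothing. If in addition $\chi_{a(b+1)}=1$ or $\alpha_{ab}\gamma_{ab}=1$, the coefficient of $\varphi_{ab}$ is at least $E_k$. By (12), $f$ would then decrease at rate at least $c_0$. So neither can happen.

It follows that $(\chi_{a1},\dots,\chi_{aB})$ consists of ones followed by zeros. If the first zero is at position $b$, then $\alpha_{ab}=1$. In that case $ab$ is live and $\gamma_{ab}<1$.

*Step 3: descent to a leaf.* Suppose some child of the root has $\chi<1$. An internal node with $\gamma<1$ also has a child with $\chi<1$. So repeated use of Step 2 produces a live leaf $a$ with $\gamma_a<1$. Put $t=\iota(a)$. Then $\|x-x_t^*\|>1/8$.

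For a sample $i$, write $Y=P_iy$ and $Y^*=P_iy_t^*$. Then

$$P_i(y-\nabla_yS_a)=Y-\nabla\!\operatorname{sat}(Y)^\top Y^* .$$

If $\|Y\|\le4$, this equals $Y-Y^*$. Otherwise its norm is at least $\|Y\|-2\ge\|Y-Y^*\|/3$. Averaging the squares over $i$ and using (13), we get

$$\|y-y_t^*\|\le3\|y-\nabla_yS_a\|\le3(c_1+1/100)\le0.06 .$$

Hence $\|y-c_t\|<1/8$, and the last term of $\psi$ equals $-\lambda\varphi(x-x_t^*)$.

Now move $x$ toward $x_t^*$. The gate $\gamma_a$ does not decrease. By (12) with $R=1$, the function $f$ decreases at rate at least $\lambda c_0>c_1$. This is a contradiction. ∎

### B.5 Bound the Progress of the Queries

A query specifies a triple $(\xi_i,Y_i,u_i)$ for each sample. Say that $\xi_i$ *hits* the password $V_a^*$ if $\|o_a\|<1/2$. Say that it hits the key $x_t^*$ if $\|x-x_t^*\|<1/4$.

**Lemma B.4.** *If no $\xi_i$ hits a password or key of rank at least $t$, then the answer has the form $A_0+\langle A_1,y_t^*\rangle$. Here $A_0$ and $A_1$ are fixed functions of the query and of the secrets of rank less than $t$.*

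*Proof.* Fix a sample. For nodes of rank at least $t$, the values $\chi_a$ and $\zeta_a$ and the leaf gates all vanish. So the secrets of lower rank determine every $\chi,\zeta,\alpha,\omega$ and $\gamma$.

Each occurrence of $\varphi_a$ is multiplied either by the $\chi$ of the right sibling of $a$, or by $\gamma_a$. We check that a nonzero multiplier forces $\iota(a)<t$.

- The right sibling has rank at least $\iota(a)$.
- For a leaf, $\gamma_a>0$ means that the key $x^*_{\iota(a)}$ is hit.
- For an internal node, $\gamma_a>0$ requires $\chi_{ab}>0$ for some $b>B/2$. For such $b$, we have $\iota(ab)=\iota(a)$.

It remains to consider a leaf $a$ with $\omega_a>0$. If all its letters are $1$, its rank is $1$. Otherwise, take the longest prefix of $a$ whose last letter exceeds $1$, and let $a'$ be the left sibling of that prefix. Then $\chi_{a'}>0$, so $\iota(a')<t$. Exactly $\iota(a')$ essential leaves lie to the left of $a$, so $\iota(a)\le t$.

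Thus the only remaining unknown is $y_t^*$, and it enters linearly. Averaging over the samples preserves this form. ∎

**Lemma B.5.** *A method that makes $Q_0T_0$ queries hits a password of rank $T_0$ with probability at most $1/10$.*

*Proof.* Fix the method's random bits, and divide its queries into $T_0$ phases of length $Q_0$. Call a query in phase $t$ *early* if it hits a password or key of rank at least $t$. Every hit of rank $T_0$ is early.

For each $t$, simulate the first $t$ phases, answering the queries of each phase by the corresponding formula of Lemma B.4. The simulation uses only the secrets of rank less than $t$ and $Q_0$ linear measurements of $y_t^*$. Its queries agree with the real ones up to and including the first early query.

Consider one of the $nQ_0$ fast vectors in simulated phase $t$.

- It is independent of each password of rank at least $t$, so it hits that password with probability at most $2^{-r}$.
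- By Lemma B.1, it hits each key of rank at least $t$ with probability at most $2^{-r}+2e^{-D/200}$.

There are at most $3B^\ell$ passwords and keys. So an early query occurs with probability at most

$$3B^\ell T_0\,nQ_0\big(2^{-r}+2e^{-D/200}\big)\le3X^2N^2\big(2^{-r}+2e^{-r/200}\big)\le1/10 .\qquad∎$$

### B.6 Rescale and Conclude

Put $X_j=Hs_Ks_j\Delta/\varepsilon^2\le X$. Let $B$ be the largest positive even integer with

$$B^\ell\le c_1^2C_1^{-2\ell}X_j .$$

If there is no such integer, then $X_j\le C^\ell$ and Theorem 5.1 is trivial. Otherwise,

$$T_0\ge4^{-\ell}c_1^2C_1^{-2\ell}X_j .$$

Let $\varepsilon'=\varepsilon/c_1$ and $R=\varepsilon'C_1^\ell/(Hs_Ks_j)$. Define

$$\tilde h_i(w)=R\,h_i(w/R),\qquad\tilde{\mathcal L}_i(h)=\varepsilon'R\,\mathcal L_i(h/R),\qquad\tilde f(w)=\varepsilon'R\,f(w/R).$$

This rescaling preserves the bounds on the Jacobian. By Lemma B.2, for a good draw, each $\tilde{\mathcal L}_i$ is $H$-smooth, $\tilde f$ is $Hs_K^2$-smooth, and the initial gap is at most $\Delta$. So Assumption 4.1 holds with $L=HG^2$ and $\rho=\infty$.

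Suppose a method makes fewer than $Q_0T_0$ queries. Append the embedding of its output $w$ as one more query.

If the draw is good and $\|\nabla\tilde f(w)\|\le\varepsilon$, then $\|\nabla f(w/R)\|\le c_1$. By Lemma B.3, the appended query then hits the password of the root's last child, which has rank $T_0$. By Lemma B.5, this happens with probability at most $1/10$.

Good draws have probability at least $9/10$. So on some good draw the method succeeds with probability at most $1/9$.

Success probability $1/2$ therefore requires at least $Q_0T_0$ queries. Since $Q_0\ge c_2j/8$, we have $Q_0T_0\ge C^{-\ell}jX_j$. This completes the proof of Theorem 5.1. ∎
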